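\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{Sl}{Corollary}
\newtheorem{Statement}{Statement}

\newcommand{\Vol}{\mathop{\rm Vol}\nolimits}

\title{\bf On the $1$-convexity bound for uniform random points in~a~spherical layer: a proof by doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take $n$ independent uniform points in the layer $r<|x|\leq 1$ of $\mathbf{R}^d$, where $0\leq r<1$, and let $0<\alpha<1$. Sidorov proved that for $n<\sqrt{\alpha 2^d(1-r^d)}$ all of them are vertices of their convex hull with probability greater than $1-\alpha$. We give a proof in a few lines. It rests on two facts: the perpendicular bisector of a segment is a hyperplane, and doubling a set multiplies its volume by $2^d$.
\end{abstract}

\section{Introduction}

In the terminology of \cite{BF}, a finite subset of $\mathbf{R}^d$ is $1$-convex when each of its points is a vertex of its convex hull, that is, lies outside the convex hull of the other points.

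We write $B_d$ for the closed Euclidean unit ball centered at the origin and $\gamma_d$ for its volume. Fix $0\leq r<1$. Throughout the paper $X_1,\ldots,X_n$ are independent points, uniformly distributed in the layer $L=B_d\setminus rB_d$, and $A_n$ is the event that they form a $1$-convex set.

For $r=0$, fixed $\varepsilon>0$ and $d\to\infty$, it was proved in \cite{BF} that $P(A_n)\to 1$ if $n=2^{d/2}d^{-\varepsilon}$ and $P(A_n)\to 0$ if $n=2^{d/2}d^{3/4+\varepsilon}$. For all $0\leq r<1$ and $0<\alpha<1$, Sidorov \cite{S} showed that the condition
$$
n<\sqrt{\alpha 2^d(1-r^d)}
\eqno(1)
$$
implies $P(A_n)>1-\alpha$. The factor $1-r^d$ was later removed in \cite{SZ}. Both papers depend on the work of Elekes \cite{E}, who bounded the volume of the convex hull of points $y_1,\ldots,y_k\in B_d$ by covering it with the balls whose diameters are the segments $[0,y_j]$.

The shortest earlier route to (1) that we know is the excluded volume argument of \cite{GGGMT}; see also \cite[Theorem~1 and Corollary~1]{GGT}. It does not quote Elekes' theorem, but it derives and measures the same balls. The proof below does not need them.

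\section{Main result}

The idea is to ask where the point $2X_i$ falls.

\begin{Th}[Sidorov \cite{S}]
If $0\leq r<1$, $0<\alpha<1$ and $n<\sqrt{\alpha 2^{d}(1-r^d)}$, then $P(A_n)>1-\alpha$.
\end{Th}
\textsc{Proof.} The points strictly closer to $0$ than to $2X_i$ form an open half-space, which does not contain the midpoint $X_i$. So if $X_i$ is in the convex hull of the other points, then some $X_j$ with $j\neq i$ is outside this half-space too:
$$
|2X_i-X_j|\leq |X_j|\leq 1.
\eqno(2)
$$
But $2X_i$ is independent of $X_j$ and uniform in the set $2L$, of volume $2^d(1-r^d)\gamma_d$. It therefore falls in the unit ball around $X_j$ with probability at most $1/(2^d(1-r^d))$. Summing over the ordered pairs $i\neq j$ gives
$$
1-P(A_n)\leq\frac{n(n-1)}{2^d(1-r^d)}<\alpha,
$$
as required.
\medskip

We now compare this proof with that of \cite{GGGMT,GGT}. There one shows that $x$ is a vertex by checking Fisher's inequality $(x,y)<(x,x)$ for every other point $y$. One then solves this inequality for $x$, by Thales' theorem or by completing the square, and finds that it fails on the ball with diameter $[0,y]$. Finally one bounds the volume of this ball uniformly in $y$ and sums over the pairs.

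The separating hyperplane and the sum over pairs in our proof are the same as in that argument, and are not ours. What we remove is the determination of the set on which separation fails. Once the hyperplane is described as the bisector of $[0,2X_i]$, lying on the wrong side of it means (2) by definition, and the only ball left to measure is a translate of $B_d$. The earlier proof was already short, so the saving is one step, but this step was its main geometric ingredient. The underlying relation between bisectors and balls is familiar in stochastic geometry under the name of the Voronoi flower; see \cite{MMR}. We have not seen it used to prove Theorem~1.

The rest of the paper is not needed for the theorem. It shows that (2) also gives sharper bounds if we keep $|X_j|$ instead of replacing it by $1$.

\begin{Statement}
Let $0\leq r<1$ and $q=P(|Y+Z|>2r)$, where $Y$ and $Z$ are independent and uniform in the whole ball $B_d$. Then
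$$
1-P(A_n)\leq\frac{n(n-1)\,q}{2^{d+1}(1-r^d)^2}.
$$
\end{Statement}
\textsc{Proof.} The linear map $(x,y)\mapsto(y,2x-y)$ multiplies volumes in $\mathbf{R}^{2d}$ by $2^d$. It sends every pair $(x,y)\in L\times L$ with $|2x-y|\leq|y|$ into the set
$$
S=\{(y,z):~|z|\leq|y|\leq 1,~|y+z|>2r\}.
$$
The condition $|y+z|>2r$ is symmetric in $y$ and $z$, so $\Vol(S)=q\gamma_d^2/2$. Since $\Vol(L\times L)=(1-r^d)^2\gamma_d^2$, a given pair $i\neq j$ satisfies (2) with probability at most $q/(2^{d+1}(1-r^d)^2)$. Summing over the pairs completes the proof.

\begin{Sl}
Let $0<\alpha<1$. Then $P(A_n)>1-\alpha$ in each of the following cases:
\begin{enumerate}
\item[\rm 1.] $0\leq r<1$ and $n<\sqrt{\alpha 2^{d+1}}$.
\item[\rm 2.] $\frac{1}{\sqrt{2}}\leq r<1$ and $n<\sqrt{2\alpha}\,(1-r^d)\bigl(r^2(1-r^2)\bigr)^{-d/4}$.
\end{enumerate}
\end{Sl}
\textsc{Proof.} By Statement~1 it suffices to show that $q\leq(1-r^d)^2$ in the first case and $q\leq(4r^2(1-r^2))^{d/2}$ in the second.

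In the first case we cut out a small inscribed ball, an idea taken from \cite{SZ}. Fix $y\in B_d$ and consider the points $z$ with $(y,z)\in S$. There are none unless $|y|>r$. If $|y|>r$, they lie in $|y|B_d$ and avoid the ball of radius $r$ that touches $|y|B_d$ from inside at $-y$, because that ball is within distance $2r$ of $-y$. Thus they fill a volume of at most $(|y|^d-r^d)\gamma_d$. As $|Y|^d$ is uniform on $[0,1]$,
$$
q=\frac{2\Vol(S)}{\gamma_d^2}\leq 2\int_{r^d}^1(u-r^d)\,du=(1-r^d)^2.
$$

In the second case put $t=2r^2-1\geq 0$. If $|Y+Z|>2r$, then the inner product of $Y$ and $Z$ exceeds $t$, and hence
$$
|Z-tY|^2\leq 1-2t^2+t^2=4r^2(1-r^2).
$$
For each value of $Y$ this confines $Z$ to a ball of volume $(4r^2(1-r^2))^{d/2}\gamma_d$, which gives the required bound on $q$.
\medskip

The first bound is $\sqrt{2}$ times that of \cite{SZ}, and for $r=0$ it is stated in \cite[Theorem~2]{GGT}. For fixed $\alpha$ and $1/\sqrt{2}<r<1$, the ratio of the second bound to the bound (1) is asymptotic to $\sqrt{2}\,(4r^2(1-r^2))^{-d/4}$, which grows exponentially with $d$. These two bounds do not improve on \cite{GGT}, where the expected number of pairs in the layer that violate Fisher's inequality is treated exactly. We include them for their explicit form and short derivation.

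\end{document}
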